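# Denoising spin glasses at any temperature: An exact information curve and the advantage of diffusion over autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion models and autoregressive models both generate data by solving a sequence of denoising problems. For spin-glass data, exact solutions of these problems have relied on planting, which fails in the glass phase. We solve them at every temperature, including under full replica-symmetry breaking. For Ising mixed $p$-spin models with convex covariance, observed through any memoryless channel, we prove that the mutual information is the minimum of an explicit function of one variable. The Parisi hierarchy enters only through the local field at its finest level. The same formula holds for spherical models under Gaussian noise, where it proves the denoising curve recently predicted for long-range correlated landscapes. We then compare generative schemes for Ising models in zero field, and show that random-order autoregression is the worst of all coordinatewise schemes. If it meets no first-order transition, then no other scheme does, whereas diffusion can avoid a transition that autoregression meets. For the Sherrington–Kirkpatrick model, no scheme meets one at any temperature.

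## 1 Introduction

Many generative models corrupt the data coordinate by coordinate and learn to undo the corruption. Diffusion adds Gaussian noise, while autoregression and masked diffusion hide some of the coordinates. In both cases the ideal generator is a Bayes-optimal denoiser, and the stages of generation can be read from its error as a function of the noise level [1–3].

Garnier-Brun, Biroli, Mézard and Bouchaud [1] recently asked what this curve looks like when the data form a continuous hierarchy of clusters, and for which data diffusion improves on other schemes. They studied the Gibbs measure of a long-range correlated Gaussian potential on the sphere. Their replica computation predicts that, at any fixed signal-to-noise ratio, the posterior is replica symmetric and remembers the hierarchy only through the width of a pure state. The computation rests on an ansatz and is specific to the sphere and to Gaussian noise.

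Above the glass transition much more is known. There a Gibbs sample can be replaced by a planted signal, and the formulas of Bayes-optimal inference apply [4,5]. Planting underlies the analysis of diffusion samplers for the Sherrington–Kirkpatrick (SK) model up to its critical temperature [6,7]. Building also on studies of decimation and random pinning [8,9], Ghio, Dandi, Krzakala and Zdeborová [3] used it to compare diffusion with autoregression. They identified first-order transitions of the denoiser as the obstacle to efficient sampling. Diffusion avoided these transitions over a wider range of temperatures in the Ising 3-spin model, but the order was reversed in a sparse inference model.

Below the glass transition, the planted and true laws differ by an exponentially large factor. The closest rigorous work we know is that of Dembo and Subag [10]. They describe the landscape around a Gibbs sample, and compute the Franz–Parisi potential [11], for spherical models with finitely many levels of replica-symmetry breaking. Their setting covers neither Ising spins nor a continuous hierarchy. It thus excludes both the model of [1] and the SK model, whose hierarchy is continuous throughout the glass phase [12].

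We avoid planting by estimating moments of the likelihood of small order $\varepsilon$, of either sign. One interpolation of Guerra's type [13] handles both signs, and it is sharp to first order in $\varepsilon$ because the Parisi formula is sharp at $\varepsilon=0$. An information-theoretic argument then shows that the overlaps on which this estimate is poor do not matter (Sec. 3). We use the resulting formula to compare generative schemes (Sec. 4), and finally return to long-range landscapes and to finite training sets (Sec. 5).

### The results in brief: one formula for all noising schemes

Let $q_1$ be the largest overlap in the support of the Parisi measure.

- *Information curve* (Theorem 1). Denoising the $N$-spin system is equivalent to denoising one spin that is also given its Parisi local field at level $q_1$ and a self-consistent Gaussian observation.
- *Comparison* (Theorem 3). In zero field, autoregression is free of first-order transitions if and only if every coordinatewise scheme is. Diffusion can do strictly better.
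- *SK model* (Theorem 3). At every temperature and for every informative channel, the posterior is replica symmetric, with an overlap given by a scalar equation that has a unique solution.
- *Long-range landscapes and memorisation* (Corollaries 5 and 6). The fixed-noise denoising curve of [1] is exact, and the information curve locates the collapse onto training samples.

## 2 Setting

### 2.1 The data: a random potential and its Parisi solution

Configurations $x$ belong to the cube $\{\pm1\}^N$, with counting measure $\mu$, or to the sphere of radius $\sqrt N$, with uniform probability measure $\mu$. Write $R(x,x')=x\cdot x'/N$. The data distribution is

$$P_0(dx)=\mathcal Z^{-1}e^{U(x)}\mu(dx),\qquad U(x)=\tilde U(x)+h\sum_i x_i ,$$

where $\tilde U$ is a centred Gaussian field with covariance $N\xi(R(x,x'))$ and $\xi(q)=\sum_{p\ge1}\beta_p^2q^p$. The temperature is absorbed in $\xi$.

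We assume that $\xi$ is convex on $[-1,1]$ and not linear. This covers all even mixtures, and in particular the SK model $\xi(q)=\beta^2q^2/2$. On the cube we take $\beta_1=0$ and $\sum 2^p\beta_p^2<\infty$. On the sphere we take $h=0$, and either $\sum 2^p\beta_p^2<\infty$ or the weaker hypothesis of Appendix C, which allows $\xi'(1)=\infty$.

Let $u$ be the distribution function of the Parisi measure and $q_1<1$ the top of its support. Set

$$\gamma(q)=\xi'(q)-\xi'(q_1),\qquad \theta(q)=q\xi'(q)-\xi(q),\qquad D(r,q)=\xi(r)-r\xi'(q)+\theta(q).$$

By convexity, $D\ge0$.

### 2.2 Generative schemes as denoising problems

On the cube, a *channel* $W$ is a pair of probability measures $W_+,W_-$. It is *informative* if $W_+\ne W_-$. Given $x\sim P_0$, we observe independent variables $Y_i\sim W_{x_i}$. A *coordinatewise scheme* is a family of channels. The two main examples are:

- *Diffusion*: $G_\kappa$ returns $y_\kappa=\kappa x_i+\sqrt\kappa\,z_i$, with $z_i$ standard Gaussian. Here $\kappa$ is the precision of the noise, as in [1].
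- *Random-order autoregression*: $E_\rho$ reveals $x_i$ with probability $\rho$ and hides it otherwise.

We write $W\otimes W'$ when both channels are observed. On the sphere we consider only $G_\kappa$.

The potential $U$ is known to the denoiser. The information and the denoising error per coordinate are

$$I_N(W)=\frac1N I(x;Y\mid U),\qquad \Delta_N(W)=\frac1N\,\mathbb E\big|x-\mathbb E[x\mid U,Y]\big|^2 .$$

If $x'$ is an independent draw from the posterior, then $\mathbb E R(x,x')=1-\Delta_N(W)$. For any prior, $\Delta_N(W\otimes G_\kappa)$ is nonincreasing in $\kappa$ and equals $2\partial_\kappa I_N(W\otimes G_\kappa)$. This is the I-MMSE relation [14].

### 2.3 The one-spin problem

On the cube let $\nu=\delta_1+\delta_{-1}$. On the sphere let $\nu(ds)=(2\pi)^{-1/2}e^{(b-1-bs^2)/2}ds$, with $b=1/(1-q_1)$. Put $f(\zeta)=\log\int e^{\zeta s}\nu(ds)$. For a nondecreasing function $v:[0,q_1)\to[0,1]$, consider the Parisi equation and its diffusion:

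$$\partial_q\Phi_v+\tfrac12\xi''\big(\Phi_v''+v\,\Phi_v'^2\big)=0,\qquad \Phi_v(q_1,\cdot)=f,$$

$$dX_q=\xi''v\,\Phi_v'(q,X_q)\,dq+\sqrt{\xi''}\,dB_q,\qquad X_0\sim\mathcal N(h,\xi'(0)).$$

Write $X^v=X_{q_1}$ and

$$\mathcal P(v)=\mathbb E\,\Phi_v(0,X_0)+\tfrac12D(1,q_1)-\tfrac12\int_0^{q_1}q\,\xi''(q)v(q)\,dq .$$

The *local field* is $X=X^u$. Given $X$, draw a spin $s$ from $e^{Xs-f(X)}\nu(ds)$. We use the following facts.

- **(P1)** $N^{-1}\mathbb E\log\mathcal Z\to\mathcal P(u)$.
- **(P2)** $\mathbb Es^2=1$ and $\mathbb E\operatorname{Var}(s\mid X)=1-q_1$.
- **(P3)** For $v$ near $u$ in $L^1$, $\mathcal P(v)$ is Lipschitz in $v$ and the law of $X^v$ is weakly continuous.
- **(P4)** On the cube, $\xi''(q_1)\,\mathbb E\operatorname{sech}^4X\le1$.

On the cube, (P1) is the Parisi formula [15,16], (P3) is the standard continuity of the Parisi equation [13,17], and (P2) and (P4) are the optimality conditions at $q_1$ ([17, Thm. 5], [18, Prop. 1.1]). Appendix C derives (P1)–(P3) on the sphere from the Crisanti–Sommers formula.

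Finally, observe $s$ through $W$ and through $G_\gamma$, with outputs $Y$ and $y_\gamma$. The one-spin error is

$$M_W(\gamma)=\mathbb E\operatorname{Var}(s\mid X,Y,y_\gamma).$$

We omit the index when $W$ is the trivial channel.

## 3 The denoising error at any temperature

### 3.1 The information formula

For $q\in[q_1,1]$ define

$$J_W(q)=I\big(s;Y,y_{\gamma(q)}\,\big|\,X\big)-\frac12\int_{q_1}^q(1-r)\,\xi''(r)\,dr, \tag{1}$$

with $J_W(1)=+\infty$ if $\xi'(1)=\infty$. We call $W$ *regular* if $J_W$ has a unique minimiser, which we then denote by $q_W$.

**Theorem 1.** *Let $W$ be any channel on the cube, or $G_\kappa$ on the sphere.*

*(a) The information converges:*
$$\lim_{N\to\infty}I_N(W)=\mathcal I(W):=\min_{q_1\le q\le1}J_W(q).$$

*(b) If $W$ is informative and regular, then $R(x,x')\to q_W$ in probability. In particular $\Delta_N(W)\to1-q_W$.*

The I-MMSE relation gives

$$J_W'(q)=\tfrac12\xi''(q)\big[M_W(\gamma(q))-(1-q)\big]. \tag{2}$$

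The bracket is nonpositive at $q_1$, by (P2), and nonnegative at $1$. Hence every minimiser, including one at an endpoint, satisfies

$$1-q=M_W(\gamma(q)). \tag{3}$$

When $q_1=0$ and $h=0$, (1) is the usual formula for planted models [4,5].

The theorem also determines the training losses. The functions $\kappa\mapsto I_N(G_\kappa)$ and $\rho\mapsto I_N(E_\rho)$ are concave. Their derivatives are $\Delta_N/2$ and the autoregressive cross-entropy $N^{-1}\sum_i\operatorname{Ent}(x_i\mid U,Y_{-i})$, where $\operatorname{Ent}$ is the Shannon entropy and $Y_{-i}$ omits coordinate $i$. Derivatives of concave functions converge wherever the limit is differentiable. So at a regular $\rho\in(0,1)$ the cross-entropy tends to $\operatorname{Ent}(s\mid X,y_{\gamma(q)})$, evaluated at the minimiser.

At a non-regular interior value of $\kappa$ or $\rho$, the one-sided derivatives of $\mathcal I$ differ and the limiting loss jumps. We therefore say that a scheme has a *first-order transition* if it contains a non-regular channel.

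### 3.2 Fractional moments in place of planting

On the cube, choose a probability measure $\pi$ under which $W_\pm$ have square-integrable densities $\ell(\cdot\mid\pm)$ and the same relative entropy $c_W$. By the intermediate value theorem, some mixture of $W_+$ and $W_-$ does this. For $G_\kappa$ we take $\pi=\mathcal N(0,\kappa)$, $\ell(y\mid s)=e^{ys-\kappa s^2/2}$ and $c_W=\kappa/2$. For $W\otimes G_\kappa$ we take the product.

Let $L(Y\mid x)=\prod_i\ell(Y_i\mid x_i)$. For an interval $S\subset[-1,1]$, set

$$A_S=\int_{R(x,x')\in S}L(Y\mid x')\,P_0(dx'),\qquad A=A_{[-1,1]} .$$

Thus $A$ is the density of $Y$ given $U$, the ratio $A_S/A$ is the posterior probability of $\{R(x,x')\in S\}$, and

$$I_N(W)=c_W-N^{-1}\mathbb E\log A .$$

Put $\Psi=c_W-J_W$ and $\Psi^*=\max\Psi$. Below, "with high probability" refers to the joint law of $(U,x,Y)$.

**Proposition 2.** *Let $q\in[q_1,1)$, let $\delta>0$, and let $S$ be a closed interval. With high probability,*

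$$N^{-1}\log A\ \ge\ \Psi(q)-\delta, \tag{4}$$

$$N^{-1}\log A_S\ \le\ \Psi(q)+\max_{r\in S}D(r,q)+\delta. \tag{5}$$

The proof is in Appendix A. Since $A$ is the density of $Y$, we have $\mathbb P(\log A\le-t)\le e^{-t}$. Hence (4) gives

$$\liminf N^{-1}\mathbb E\log A\ge\Psi^*,$$

which is half of Theorem 1(a).

### 3.3 The posterior stays within a pure state

Bound (5) is useful for overlaps above $q_1$, where we can take $q$ inside $S$. For the other half of Theorem 1(a), we must show that smaller overlaps cannot dominate $A$.

*Proof of Theorem 1(a).* Assume first that $W=W'\otimes G_\kappa$ with $\kappa>0$, and that the densities of $W'$ are bounded above and away from zero. On the sphere $W'$ is absent.

Fix $\delta>0$. For $\eta>0$ small enough, we can cover $[q_1-\eta,1]$ by finitely many intervals $S_j$, with points $q^{(j)}\in[q_1,1)$ such that $D(\cdot,q^{(j)})\le\delta/2$ on $S_j$. By (5), with high probability,

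$$A_+:=A_{[q_1-\eta,1]}\le e^{N(\Psi^*+\delta)}. \tag{6}$$

Consider the event, depending only on $(U,x)$,

$$\mathcal E=\big\{\mathbb E[\log A\mid U,x]>N(\Psi^*+4\delta)\big\}.$$

Since $\mathbb E[\log A\mid U,x]\le CN$, it suffices to show that $\mathbb P(\mathcal E)\to0$.

Suppose instead that $\mathbb P(\mathcal E)\ge c>0$ along a subsequence, and let $\mathbb P_{\mathcal E}$ be the conditional law. Conditioning changes the prior but not the channel, and high-probability events remain so. Let $x'$ be drawn from the posterior of $\mathbb P_{\mathcal E}$ given $(U,Y)$. We estimate $\mathbb P_{\mathcal E}(R(x,x')\ge q_1-\eta)$ in two incompatible ways.

*Large overlaps are frequent.* Let $y$ be the Gaussian part of $Y$, and let $A^G(y)$ be its density given $U$ under the original law. Apply (4) to $G_\kappa$ at $q=q_1$. By (P2), $I(s;y_\kappa\mid X)\le\kappa(1-q_1)/2$, so

$$\mathbb E_{\mathcal E}\log A^G\ge N\kappa q_1/2-o(N).$$

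Mutual information can only increase if the law of the output is replaced by another probability measure. Therefore

$$I_{\mathcal E}(x;y\mid U)\le\mathbb E_{\mathcal E}\log\frac{e^{y\cdot x-N\kappa/2}}{A^G(y)}\le \frac{N\kappa(1-q_1)}2+o(N).$$

By the I-MMSE relation, the denoising error under $\mathbb P_{\mathcal E}$ given $(U,y)$ is at most $1-q_1+o(1)$. The same then holds given $(U,Y)$. Thus $\mathbb E_{\mathcal E}R(x,x')\ge q_1-o(1)$, and so

$$\mathbb P_{\mathcal E}\big(R(x,x')\ge q_1-\eta\big)\ge\eta/2-o(1).$$

*Large overlaps are rare.* Let $p=\mathbb P(\mathcal E\mid U,Y)$. Then

$$\mathbb P_{\mathcal E}\big(R(x,x')\ge q_1-\eta\mid U,x,Y\big)\le \frac{A_+}{pA},\qquad \mathbb P_{\mathcal E}(p\le e^{-\delta N})\le \frac{e^{-\delta N}}c .$$

Given $(U,x)$, the variable $\log A$ has bounded differences in the outputs of $W'$, and is $\sqrt{\kappa N}$-Lipschitz in the Gaussian noise. Its conditional variance is therefore $O(N)$. Hence $A\ge e^{N(\Psi^*+3\delta)}$ with high $\mathbb P_{\mathcal E}$-probability. With (6), this gives $A_+/(pA)\le e^{-\delta N}$ with high $\mathbb P_{\mathcal E}$-probability, a contradiction.

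It remains to treat a general $W$ on the cube. Let $W^\delta$ replace each output, with probability $\delta$, by an independent draw from $(W_++W_-)/2$. Then $W^\delta\otimes G_\delta$ is of the form just treated. Revealing which outputs were replaced shows that, for any prior on $\{\pm1\}^n$,

$$-n\big(h_2(\delta)+\delta\log2\big)\le I(x;Y^\delta,y_\delta)-I(x;Y)\le n\delta/2,$$

where $h_2$ is the binary entropy. We apply this with $n=N$ and with $n=1$, and let $\delta\to0$. On the sphere, the case $\kappa=0$ follows likewise by continuity. ∎

### 3.4 Replica symmetry of the posterior

*Proof of Theorem 1(b).* On $[q_W+\delta,1]$ the function $\Psi$ stays below $\Psi^*$ by a positive amount. Cover this range by short intervals $S$ and apply (4) and (5) to $A_S/A$. This gives $\mathbb P(R(x,x')\ge q_W+\delta)\to0$ for every $\delta>0$. It now suffices to prove that $\limsup\Delta_N(W)\le1-q_W$.

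Let $\tilde W$ be any channel and $\tilde q$ any minimiser of $J_{\tilde W}$. The I-MMSE relation, part (a) and (3) give, for $\kappa>0$,

$$\limsup\Delta_N(\tilde W\otimes G_\kappa)\le\frac2\kappa\big[J_{\tilde W\otimes G_\kappa}(\tilde q)-J_{\tilde W}(\tilde q)\big]\le M_{\tilde W}(\gamma(\tilde q))=1-\tilde q . \tag{7}$$

If $W=G_{\kappa_0}$, take $\tilde W=G_{\kappa_0-\kappa}$ and let $\kappa\to0$. By regularity $\tilde q\to q_W$, and we are done.

For a general $W$ on the cube, we remove the extra Gaussian channel by an argument in the spirit of the pinning lemma [19]. Let $W^{(\rho)}$ show each output of $W$ with probability $\rho$, and let $y$ be an additional observation through $G_\kappa$. Put

$$m_i=\mathbb E[x_i\mid U,Y^{(\rho)}_{-i}],\qquad m_i'=\mathbb E[x_i\mid U,Y^{(\rho)}_{-i},y].$$

Let $d>0$ be the total variation distance between $W_+$ and $W_-$. By Pinsker's inequality,

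$$\frac{d}{d\rho}I(y;Y^{(\rho)}\mid U)=\sum_iI(y;Y_i\mid U,Y^{(\rho)}_{-i})\ge\frac{d^2}2\sum_i\mathbb E(m_i-m_i')^2 .$$

The integral of the left side over $[0,1]$ is at most $I(x;y\mid U)\le N\kappa/2$. So some $\rho\in[1-\delta,1]$ satisfies $N^{-1}\sum_i\mathbb E(m_i-m_i')^2\le\kappa/(d^2\delta)$.

The optimal squared error for one spin observed through $W^{(\rho)}$ is an infimum of affine functions of its prior mean, with slopes bounded by $2$. It is therefore $2$-Lipschitz in that mean. Consequently

$$\Delta_N(W)\le\Delta_N(W^{(\rho)})\le\Delta_N(W^{(1-\delta)}\otimes G_\kappa)+\frac2d\sqrt{\kappa/\delta}.$$

Apply (7) with $\tilde W=W^{(1-\delta)}$, let $\kappa\to0$, and then let $\delta\to0$. ∎

## 4 Diffusion versus autoregression

In this section we work on the cube with $h=0$.

### 4.1 Autoregression is the worst scheme

Differentiating the one-spin error gives $-M_W'(\gamma)=\mathbb E\operatorname{Var}(s\mid X,Y,y_\gamma)^2$ [14]. Define

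$$k_W=-M_W'/M_W\ \le 1,$$

and write $k$ for the trivial channel.

**Theorem 3.** *(a) At any temperature, the following are equivalent.*

1. *$E_\rho$ is regular for all $\rho\in[0,1]$, so that autoregression has no first-order transition.*
2. *$\xi''(q)(1-q)\,k(\gamma(q))\le1$ for all $q\in[q_1,1]$.*
3. *Every channel is regular, so that no coordinatewise scheme has a first-order transition.*

*When they hold, (3) has a unique solution in $[q_1,1]$ for every channel.*

*(b) These conditions hold for the SK model at every $\beta>0$.*

*(c) For every $\beta>0$ there are $\lambda>0$ and an even $p$ such that, for $\xi(q)=\beta^2q^2/2+\lambda q^p/p$, autoregression has a first-order transition and diffusion has none. If $\beta>1$, this model has $q_1>0$.*

For the SK model, the diffusion error at every $\kappa>0$ therefore tends to $1-q$, where $q$ is the unique solution in $[q_1,1]$ of

$$q=\mathbb E\tanh^2\big(X+\tau s+\sqrt\tau z\big),\qquad \tau=\kappa+\beta^2(q-q_1).$$

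As $\kappa\to0$ this error tends to $1-q_1$. At $\kappa=0$ it equals $1$, by spin-flip symmetry. The whole Parisi tree is thus resolved at vanishing signal-to-noise ratio, and no transition follows. This is the scenario proposed in [1], here for the SK model itself.

### 4.2 A one-spin inequality

Pinning leaves the conditional variance of a spin either unchanged or zero, so $k_{E_\rho}=k$ for $\rho<1$. The comparison rests on the fact that no channel gives a larger value. Define

$$K(a)=\frac{\int\operatorname{sech}^3(z)\,e^{-z^2/2a}\,dz}{\int\operatorname{sech}(z)\,e^{-z^2/2a}\,dz}.$$

This function decreases strictly from $K(0)=1$ to $K(\infty)=1/2$.

**Lemma 4.** *For every channel with $M_W\not\equiv0$ and every $\gamma\ge0$,*

$$k_W(\gamma)\le k(\gamma),\qquad K\big(\xi'(q_1)+\gamma\big)\le k(\gamma)\le K(\gamma).$$

*In particular, taking $W$ Gaussian, $k$ is nonincreasing.*

The proof is in Appendix B.

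### 4.3 Proof of Theorem 3

If $M_W\equiv0$, then $J_W$ is strictly decreasing and $W$ is regular. Otherwise put

$$F_W(q)=\frac{1-q}{M_W(\gamma(q))},\qquad (\log F_W)'(q)=\xi''(q)\,k_W(\gamma(q))-\frac1{1-q}.$$

By (2), $J_W'$ has the sign of $1-F_W$.

*(a)* Assume condition 2, which says that $(\log F)'\le0$. This function is analytic on $(q_1,1)$, because $M(\gamma)$ is $e^{-\gamma/2}$ times a Gaussian convolution (Appendix B). It tends to $-\infty$ at $1$, so its zeros are isolated. By Lemma 4, $(\log F_W)'\le(\log F)'$. Hence $F_W$ is strictly decreasing, (3) has a unique solution, and $W$ is regular. This proves condition 3, which trivially implies condition 1.

Assume condition 1. The unique minimiser $q(\rho)$ of $J_{E_\rho}$ is then continuous in $\rho$, and $q(1)=1$. Theorem 1 for the trivial channel gives $\min J_{E_0}=0=J_{E_0}(q_1)$, so $q(0)=q_1$. Since $M_{E_\rho}=(1-\rho)M$, equation (3) reads $F(q(\rho))=1-\rho$. Thus $q(\cdot)$ is injective, and is an increasing bijection onto $[q_1,1]$. It follows that $F$ is decreasing, which is condition 2.

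*(b)* By Lemma 4, (P2) and (P4),

$$\beta^2(1-q)\,k(\gamma(q))\le\beta^2(1-q_1)\,k(0)=\beta^2\,\mathbb E\operatorname{sech}^4X\le1 .$$

*(c)* Since $K>1/2$, we can choose $\lambda$ with $e/K(\beta^2+2e)<\lambda<2e$. Then $\xi'(1)\le\beta^2+2e$ for every $p$.

We have $|\Phi_u'|\le1$, so $X$ differs by at most $\xi'(1)$ from a centred Gaussian of variance at most $\xi'(1)$. Hence $1-q_1=\mathbb E\operatorname{sech}^2X\ge c$, where $c>0$ depends only on $\beta$. If $q_1=0$ then $X=0$, and (P4) forces $\beta\le1$.

For large $p$, the point $q=1-1/p$ exceeds $q_1$. There, by Lemma 4,

$$\xi''(q)(1-q)\,k(\gamma(q))\ge\lambda(1-1/p)^{p-1}K(\beta^2+2e)\ge\frac\lambda e\,K(\beta^2+2e)>1 .$$

By (a), autoregression has a first-order transition.

For diffusion, define $\tau(q)$ on $[q_1,1)$ by $M(\tau(q))=1-q$. By (2), $J_{G_\kappa}'$ has the sign of $\tau(q)-\gamma(q)-\kappa$. Since $1/\tau'=(1-q)k(\tau)$, every $G_\kappa$ is regular as soon as

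$$\Omega(q):=\xi''(q)(1-q)\,k(\tau(q))<1\qquad\text{on }(q_1,1).$$

Choose $\delta\in(0,c)$ so small that $(\beta^2\delta+\lambda/e)\,K(\log(c/\delta))<1$. This is possible because $\lambda<2e$. We check two ranges.

- On $[q_1,1-\delta]$, the function $\xi''(q)(1-q)$ is strictly decreasing for large $p$, and $k(\tau(q))$ is nonincreasing. Moreover $\Omega(q_1)\le1$ by (P4). So $\Omega<1$ on $(q_1,1-\delta]$.
- On $[1-\delta,1)$, we have $\xi''(q)(1-q)\le\beta^2\delta+\lambda\big(1-\tfrac1{p-1}\big)^{p-2}$, and the last term tends to $\lambda/e$. Since $k\le1$, we also have $\tau(q)\ge\log(c/\delta)$. Lemma 4 gives $k(\tau(q))\le K(\log(c/\delta))$, so $\Omega<1$ for large $p$. ∎

## 5 Long-range landscapes and finite training sets

### 5.1 The denoising curve of the long-range model

On the sphere with $L=1$, and without short-distance cutoff, the potential of [1] corresponds, up to an additive constant, to

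$$\xi(q)=2^H\tilde\sigma^2\big[1-(1-q)^H\big],\qquad 0<H<1 .$$

Put $\Delta_1=[2^H\tilde\sigma^2H(1-H)]^{-1/H}$. The phase with full replica-symmetry breaking is $\Delta_1<(1-H)/(2-H)$. Appendix C checks that our hypotheses hold there, with $q_1=1-\Delta_1$.

**Corollary 5.** *In this phase, for every $\kappa>0$, the posterior overlap concentrates and $\Delta_N(G_\kappa)\to\Delta$, where $\Delta$ is the unique root in $(0,\Delta_1)$ of*

$$\kappa\Delta_1=\frac{\Delta_1}{\Delta}-1-\frac{(\Delta/\Delta_1)^{H-1}-1}{1-H}.$$

*Proof.* Given $X$, the spin is Gaussian with variance $\Delta_1$, so $M_{G_\kappa}(\gamma)=(\Delta_1^{-1}+\kappa+\gamma)^{-1}$. Let $g(q)=(1-q)^{-1}-\xi'(q)$. By (2), $J_{G_\kappa}'$ has the sign of $g(q)-g(q_1)-\kappa$. On $(q_1,1)$ we have

$$g'(q)=(1-q)^{-2}\big[1-((1-q)/\Delta_1)^H\big]>0,$$

and $g(q)\to\infty$ as $q\to1$. So $G_\kappa$ is regular, and Theorem 1(b) applies. The equation $g(1-\Delta)=g(q_1)+\kappa$ is the one displayed. ∎

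This is the curve predicted in [1, Sec. 5.2].

### 5.2 Collapse onto the training set

Let $x^1,\dots,x^n$ be independent samples of $P_0$, with $n=\lceil e^{\alpha N}\rceil$, and let $Y$ be a noisy version of $x^1$. The optimal denoiser for the empirical measure gives sample $j$ a weight $\varpi_j\propto L(Y\mid x^j)$. The following makes the entropic criterion for collapse of [2] explicit for glassy data. Its proof is the classical random-coding argument [20].

**Corollary 6.** *If $\alpha<\mathcal I(W)$, then $\varpi_1\to1$ in probability. If $\alpha>\mathcal I(W)$, then $\sum_j\varpi_j^2\to0$ in probability.*

*Proof.* Bound (4) and the convergence of the mean give $N^{-1}\log A\to\Psi^*$ in probability. By the law of large numbers, $N^{-1}\log[L(Y\mid x^1)/A]\to\mathcal I(W)$ in probability.

Given $(U,Y)$, the sum $\sum_{j>1}L(Y\mid x^j)$ has mean $(n-1)A$. Markov's inequality gives the first claim.

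For the second, Bayes' rule gives $\mathbb E\sum_j\varpi_j^2=\mathbb E\varpi_1$. If $Y$ were drawn from the density $A$ independently of the samples, $\varpi_1$ would have mean $1/n$. Changing measure,

$$\mathbb E\varpi_1\le\mathbb P\big(L(Y\mid x^1)>Ae^{N(\alpha-\delta)}\big)+e^{-N\delta},$$

which tends to zero for $0<\delta<\alpha-\mathcal I(W)$. ∎

## 6 Discussion

At any fixed noise level, a glassy prior acts on the denoiser as side information. Each spin is told its local field in the pure state of the sample, and the rest of the problem is replica symmetric. Coordinatewise observations matter here. For pairwise observations of a glassy signal on sparse graphs, a cavity analysis finds that replica symmetry can remain broken [21].

Theorem 3 shows that the ordering of diffusion and autoregression observed in [3] for one Ising model is a general property of convex Ising spin glasses in zero field, at all temperatures. The reversed ordering found there for a sparse prior shows that some assumption on the spins is needed.

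Our results have three limits. First, they concern exact denoisers. The absence of a first-order transition is the criterion for efficient sampling posited in [3], but we prove no running-time bound. In the glass phase the selection of a pure state may itself be hard [6]. Separations between schemes in query complexity, for other data, are given in [22]. Second, we do not describe the window $\kappa=O(1/N)$ in which that selection takes place. Third, convexity on $[-1,1]$ excludes pure odd $p$-spin models, and the comparison does not cover orderings adapted to the disorder.

## Appendix A. Fractional moments of the likelihood

We prove Proposition 2. Restricting the overlap with the signal follows [5], and treating an external field as one more level of the hierarchy is in the spirit of [23].

Fix $q\in[q_1,1)$, write $\gamma=\gamma(q)$, and let $\varepsilon\ne0$ be small. When $\varepsilon<0$ we take $S=[-1,1]$. With $\varepsilon_+=\max(\varepsilon,0)$, we show that

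$$\limsup_{N\to\infty}\frac1N\,\mathbb E\log\mathbb E[A_S^\varepsilon\mid U]\le\varepsilon\Psi(q)+\varepsilon_+\max_{r\in S}D(r,q)+o(\varepsilon). \tag{8}$$

We may assume that the conditional expectation is positive, since whether it vanishes does not depend on $U$.

The function $\log\mathbb E[A_S^\varepsilon\mid U]$ is $4$-Lipschitz in $U$ for the uniform norm. By Gaussian concentration its variance is $O(N)$. Markov's inequality given $U$ then turns (8) into (4) for small $\varepsilon<0$, and into (5) for small $\varepsilon>0$.

### A.1 The interpolation

Take $0=r_0<\dots<r_n=q_1$ and a step function $v=m_j$ on $[r_j,r_{j+1})$, with

$$0<m_0<\dots<m_{n-1}<\min(1,1+\varepsilon).$$

Let $(w_\alpha)_{\alpha\in\mathbb N^n}$ be a Ruelle probability cascade with parameters $m_j/(1+\varepsilon)$ [16, Ch. 2]. Write $r_{\alpha\alpha'}=r_j$ when the common prefix of $\alpha$ and $\alpha'$ has length $j$. If $q_1=0$, there is a single index $\alpha$.

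Let $z_{\alpha,1},\dots,z_{\alpha,N}$ and $\eta_\alpha$ be independent centred Gaussian processes in $\alpha$. The $z_{\alpha,i}$ have covariance $\xi'(r_{\alpha\alpha'})$, and $\eta_\alpha$ has covariance $\theta(r_{\alpha\alpha'})$. For $t\in[0,1]$, set

$$U_t^\alpha(x)=h\sum_ix_i+\sqrt t\,\tilde U(x)+\sqrt{1-t}\,z_\alpha\cdot x+\sqrt{tN}\,\eta_\alpha .$$

The $t$-derivative of its covariance is $N\,D(R(x,x'),r_{\alpha\alpha'})$.

Let $O=(Y,y)$ be the output of $W\otimes G_{(1-t)\gamma}$, with likelihood ratio $L_t$. Define

$$Z_S^\alpha(O,x)=\int_{R(x,x')\in S}e^{U_t^\alpha(x')}L_t(O\mid x')\,\mu(dx'),$$

$$V_\alpha=\int e^{U_t^\alpha(x)}\,\mathbb E_{O\mid x}\big[Z_S^\alpha(O,x)^\varepsilon\big]\,\mu(dx),\qquad \varphi(t)=\frac1N\mathbb E\log\sum_\alpha w_\alpha V_\alpha .$$

The bracket $\langle\cdot\rangle$ denotes the following sampling. Draw $(\alpha,x^0,O)$ proportionally to its contribution to $\sum w_\alpha V_\alpha$. Then draw $x^1,x^2$ independently, proportionally to their contribution to $Z^\alpha_S(O,x^0)$. Primes denote an independent copy of the whole sample. Write $R_{ab}=R(x^a,x^b)$ and $D_{ab'}=D(R(x^a,x'^b),r_{\alpha\alpha'})$.

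Gaussian integration by parts in $U^\alpha_t$ contributes to $2\varphi'(t)$ the amount

$$(1+\varepsilon)D(1,q_1)+\mathbb E\big\langle2\varepsilon D(R_{01},q_1)+\varepsilon(\varepsilon-1)D(R_{12},q_1)\big\rangle-\mathbb E\big\langle D_{00'}+2\varepsilon D_{01'}+\varepsilon^2D_{11'}\big\rangle .$$

On the sphere, this identity follows in integrated form by truncating the series for $\xi$ at fixed $N$. Integration by parts in the noise of $y$ contributes

$$-\gamma\,\mathbb E\big\langle2\varepsilon R_{01}+\varepsilon(\varepsilon-1)R_{12}\big\rangle .$$

Now $D(R,q_1)-\gamma R=D(R,q)-\vartheta$, where $\vartheta=\theta(q)-\theta(q_1)$. Therefore

$$
\begin{aligned}
2\varphi'(t)={}&(1+\varepsilon)\big[D(1,q_1)-\varepsilon\vartheta\big]+\mathbb E\big\langle2\varepsilon D(R_{01},q)+\varepsilon(\varepsilon-1)D(R_{12},q)\big\rangle\\
&-\mathbb E\big\langle D_{00'}+2\varepsilon D_{01'}+\varepsilon^2D_{11'}\big\rangle .
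\end{aligned}
$$

If $\varepsilon>0$, the last bracket is nonnegative, $\varepsilon(\varepsilon-1)<0$, and $R_{01}\in S$.

If $\varepsilon<0$, there is no constraint, so $x^0,x^1,x^2$ are independent and identically distributed given $(\alpha,O)$. The two brackets then reduce to $\varepsilon(1+\varepsilon)\langle D(R_{01},q)\rangle\le0$ and $(1+\varepsilon)^2\langle D_{00'}\rangle\ge0$.

In both cases,

$$\varphi'(t)\le\frac{1+\varepsilon}2\big[D(1,q_1)-\varepsilon\vartheta\big]+\varepsilon_+\max_{r\in S}D(r,q). \tag{9}$$

### A.2 The two endpoints

Averages over the cascade are computed by the Cole–Hopf recursion $F\mapsto c^{-1}\log\mathbb Ee^{cF}$, with $c=m_j/(1+\varepsilon)$ at level $j$ [16, Thm. 2.9].

At $t=1$ we have $V_\alpha=e^{(1+\varepsilon)\sqrt N\eta_\alpha}\mathcal Z^{1+\varepsilon}\,\mathbb E[A_S^\varepsilon\mid U]$. Hence

$$\varphi(1)=\frac1N\mathbb E\log\mathbb E[A_S^\varepsilon\mid U]+\frac{1+\varepsilon}N\,\mathbb E\log\mathcal Z+\frac{1+\varepsilon}2\int_0^{q_1}r\,\xi''(r)v(r)\,dr. \tag{10}$$

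At $t=0$, let $\ell$ and $\pi$ refer to $W\otimes G_\gamma$, and let $Z^\alpha(O)$ be the unconstrained integral. Dropping the constraint gives $V_\alpha\le\int Z^\alpha(O)^{1+\varepsilon}\pi^{\otimes N}(dO)$. With $\zeta_i=h+z_{\alpha,i}$,

$$Z^\alpha(O)\le e^{o(N)}\prod_ie^{f(\zeta_i)}a(\zeta_i,O_i),\qquad a(\zeta,o)=\int\ell(o\mid s)\,e^{\zeta s-f(\zeta)}\nu(ds). \tag{11}$$

On the cube this is an equality without the error factor. On the sphere it is proved in Appendix C. Define

$$g_\varepsilon(\zeta)=\frac1{1+\varepsilon}\log\int a(\zeta,o)^{1+\varepsilon}\,\pi(do).$$

Then $\varphi(0)\le(1+\varepsilon)\,\mathbb E\tilde\Phi(0,X_0)+o(1)$, where $\tilde\Phi$ solves the Parisi equation for $v$ with terminal condition $f+g_\varepsilon$.

By Girsanov's theorem, the transition of $X_q$ from $r_j$ to $r_{j+1}$ is the Gaussian kernel tilted by $e^{m_j\Phi_v(r_{j+1},\cdot)}$. Writing $\Gamma_j=(\tilde\Phi-\Phi_v)(r_j,X_{r_j})$, we obtain

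$$\Gamma_j=\frac1{m_j}\log\mathbb E\big[e^{m_j\Gamma_{j+1}}\mid X_{r_j}\big]\le\log\mathbb E\big[e^{\Gamma_{j+1}}\mid X_{r_j}\big],$$

because $m_j\le1$. Iterating,

$$\varphi(0)\le(1+\varepsilon)\Big[\mathbb E\Phi_v(0,X_0)+\log\mathbb Ee^{g_\varepsilon(X^v)}\Big]+o(1). \tag{12}$$

### A.3 First order in $\varepsilon$

By (9), (10), (12) and (P1), the left side of (8) is at most

$$(1+\varepsilon)\Big[\mathcal P(v)-\mathcal P(u)+\log\mathbb Ee^{g_\varepsilon(X^v)}-\frac{\varepsilon\vartheta}2\Big]+\varepsilon_+\max_{r\in S}D(r,q).$$

By (P3) we may let $v$ tend in $L^1$ to $u_\varepsilon=\min(u,1+\varepsilon)$. Since $u<1$ on $[0,q_1)$, the set where $u>1+\varepsilon$ shrinks to the empty set as $\varepsilon\to0$. Hence $\|u-u_\varepsilon\|_{L^1}=o(\varepsilon)$ and $\mathcal P(u_\varepsilon)-\mathcal P(u)=o(\varepsilon)$.

Let $\psi(\zeta)=\int a\log a\,d\pi$. On the cube, $\int a^2d\pi$ is bounded uniformly in $\zeta$. So $\psi$ is bounded and continuous, and $g_\varepsilon=\varepsilon\psi+O(\varepsilon^2)$ uniformly. On the sphere, $g_\varepsilon(\zeta)=c_0(\varepsilon)+c_2(\varepsilon)\zeta^2$ with smooth coefficients vanishing at $\varepsilon=0$, and $X^v$ is Gaussian with variance continuous in $v$. In both cases,

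$$\log\mathbb Ee^{g_\varepsilon(X^{u_\varepsilon})}=\varepsilon\,\mathbb E\psi(X)+o(\varepsilon).$$

Finally, $a(X,\cdot)$ is the density of the one-spin observation given $X$. Using $\mathbb Es^2=1$,

$$\mathbb E\psi(X)=c_W+\gamma/2-I(s;Y,y_\gamma\mid X).$$

Since $\gamma-\vartheta=\int_{q_1}^q(1-r)\xi''(r)\,dr$, we get $\mathbb E\psi(X)-\vartheta/2=\Psi(q)$. This proves (8). ∎

## Appendix B. The shape of the local field

We prove Lemma 4. The shape property in B.1 was proved for the SK model by Lopatto [12, Prop. 4.1], using an idea of Ellis and Newman. We repeat the short argument for general $\xi$.

### B.1 A class preserved by the Parisi flow

Let $\mathcal C$ be the class of smooth even functions $T$ whose derivatives of every order $\ge1$ are bounded, with $T''\ge0$ everywhere and $T'''\le0$ on $[0,\infty)$. It contains $\log\cosh$ and the constants. It is closed under dilations and nonnegative linear combinations.

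It is also closed under $T\mapsto F=c^{-1}\log\mathbb Ee^{cT(\cdot+\sqrt tz)}$, for any $c\ne0$. Indeed, the spatial derivatives of $F$ are polynomials in tilted averages of derivatives of $T$, so they are bounded. From $\partial_tF=\frac12(F''+cF'^2)$, the functions $F''$ and $F'''$ solve

$$\partial_tw=\tfrac12w''+cF'w'+jcF''w,$$

with $j=1$ and $j=3$ respectively. Moreover $F'''$ vanishes at the origin. The maximum principle, on the line and on the half-line, preserves the two signs.

Suppose $q_1>0$, and let $v$ be a step function as in Appendix A. Then $\Phi_j:=\Phi_v(r_j,\cdot)\in\mathcal C$. Put $m_n=1$. Multiplying the tilted kernels, the density of $(X_{r_1},\dots,X_{r_n})$ with respect to the Gaussian random walk is proportional to

$$\cosh(\zeta_n)\exp\Big(-\sum_{j=1}^n(m_j-m_{j-1})\Phi_j(\zeta_j)\Big).$$

Consider functions $e^{-z^2/2a-T(z)}$ with $T\in\mathcal C$. Convolution with $\mathcal N(0,t)$ gives another such function, with $a$ replaced by $a+t$. This follows by completing the square and using the closure property with $c=-1$. Multiplication by $e^{-(m_j-m_{j-1})\Phi_j}$ also preserves the form. So $X^v$ has density $\cosh(z)\,\omega_0(z)$, with $\omega_0$ of this form and $a=\xi'(q_1)$.

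The sufficient statistic $Z=X^v+y_\gamma$ and the spin have joint density $\frac12e^{sz}\omega(z)$, where $\omega=e^{-\gamma/2}\,\omega_0*\mathcal N(0,\gamma)$. Thus

$$\omega=e^{-\Theta},\qquad \Theta(z)=\frac{z^2}{2(\xi'(q_1)+\gamma)}+T(z),\qquad T\in\mathcal C. \tag{13}$$

If $q_1=0$, then (13) holds for $\gamma>0$ with $T$ constant.

The convolution formula is valid for any law of the local field, with $\omega_0(dz)=\mathbb P(X\in dz)/\cosh z$. It gives $M(\gamma)=\int\operatorname{sech}(z)\,\omega(z)\,dz$, so $M$ is analytic for $\gamma>0$.

### B.2 The correlation inequality

For $\lambda\ge0$, put

$$\varrho_\lambda(z)=\frac{\omega(z+\lambda)+\omega(z-\lambda)}{2\omega(z)}=e^{-[\Theta(z+\lambda)+\Theta(z-\lambda)-2\Theta(z)]/2}\,\cosh\frac{\Theta(z+\lambda)-\Theta(z-\lambda)}2 .$$

Both factors are nondecreasing for $z\ge0$. For the second, $\Theta$ is even and convex. For the first, the square bracket has derivative

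$$\int_0^\lambda[\Theta''(z+t)-\Theta''(z-t)]\,dt\le0,$$

since $\Theta''$ is nonincreasing in $|z|$.

Outputs of $W$ that determine the spin contribute no variance. On the other outputs, write the density of $W_s$ as $c(y)e^{s\lambda(y)}$. Since $\omega$ is even, for $j=1,2$,

$$\mathbb E\operatorname{Var}(s\mid Z,Y)^j=\int c(y)\,\pi(dy)\int\operatorname{sech}^{2j-1}(z)\,\varrho_{|\lambda(y)|}(z)\,\omega(z)\,dz .$$

Under the probability measure proportional to $\operatorname{sech}(z)\,\omega(z)\,dz$, the function $\operatorname{sech}^2$ decreases in $|z|$ and $\varrho_\lambda$ is nondecreasing in $|z|$. By Chebyshev's association inequality they are negatively correlated. Integrating over $y$ gives $k_W(\gamma)\le k(\gamma)$.

Similarly, $e^{-T}$ and $\operatorname{sech}^2$ are both nonincreasing in $|z|$. This gives $k(\gamma)\ge K(\xi'(q_1)+\gamma)$.

These inequalities involve only expectations of bounded continuous functions of $X^v$. By (P3) they pass to the limit $v\to u$, and by continuity to $\gamma=0$.

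Finally, $s$ is uniform because $h=0$, so we may regard $X$ itself as the output of a channel. Applying the first inequality to this channel, with no local field and hence Gaussian $\omega$, gives $k(\gamma)\le K(\gamma)$. ∎

## Appendix C. The spherical model

### C.1 Hypothesis and free energy

For a distribution function $u$ with $q_1<1$, put

$$\chi(q)=\int_q^1u,\qquad \Lambda(q)=\xi'(q)-\int_0^q\chi^{-2}.$$

Our hypothesis on the sphere is that $\xi$ is Hölder continuous on $[-1,1]$, and that for some such $u$ the measure $du$ is supported on the maximisers of $q\mapsto\int_0^q\Lambda$. When $\sum2^p\beta_p^2<\infty$, this criterion characterises the Parisi measure [24, Prop. 2.1]. It implies that $\Lambda=0$ on the support.

The Crisanti–Sommers formula [24,25] states that the limiting free energy is the infimum over $u$ of

$$\frac12\Big[\int_0^1\xi'u+\int_0^{q_1}\frac{dq}{\chi}+\log(1-q_1)\Big]. \tag{14}$$

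It extends to $\xi(1)<\infty$ by truncation, because both sides change by at most half the omitted variance. The functional is convex, and the criterion is its first-order optimality condition. So our $u$ attains the infimum.

### C.2 Proof of (P1)–(P3) and (11)

Put $b_v(q)=b-\int_q^{q_1}\xi''v$. As long as $b_v(0)>0$, the function $\Phi_v(q,\zeta)$ equals $\zeta^2/2b_v(q)$ plus a function of $q$, and $X_q/b_v(q)$ is a Gaussian martingale. With

$$N_j(v)=\frac{\xi'(0)}{b_v(0)^j}+\int_0^{q_1}\frac{\xi''}{b_v^{\,j}},$$

we find

$$2\,\mathbb E\Phi_v(0,X_0)=b-1-\log b+N_1(v),\qquad \mathbb E(X^v/b)^2=N_2(v).$$

Let $Q$ have law $du$. The change of variable $a=\xi'(q)$ shows that $b_u(0)$, $N_1(u)$ and $N_2(u)$ depend only on $b$ and the law of $\xi'(Q)$. We may therefore compute them with $\xi'(q)$ replaced by $\int_0^q\chi^{-2}$, which agrees with it on the support. After this replacement $b_u=1/\chi$. Hence

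$$b_u(0)>0,\qquad N_1(u)=\int_0^{q_1}\chi^{-1},\qquad N_2(u)=q_1 .$$

Given $X$, the spin has law $\mathcal N(X/b,1-q_1)$, so (P2) follows. The explicit formulas give (P3).

For (P1), note that

$$D(1,q_1)-\int_0^{q_1}q\xi''u=\int_0^1\xi'u-\big(\xi'(q_1)-\mathbb E[Q\xi'(Q)]\big).$$

Using $\Lambda(Q)=0$ and $1-\mathbb E[Q\mathbf 1_{Q>r}]=\chi(r)+ru(r)$,

$$\xi'(q_1)-\mathbb E[Q\xi'(Q)]=\int_0^{q_1}\frac{\chi+ru}{\chi^2}\,dr=\frac{q_1}{\chi(q_1)}=b-1 .$$

Thus $\mathcal P(u)$ equals (14).

To prove (11), let $g\sim\mathcal N(0,c^{-1}\mathbf I_N)$ with $c\ge1$. The spherical average of $e^{\zeta\cdot x}$ increases with the radius, so

$$\int e^{\zeta\cdot x}\mu(dx)\le\frac{\mathbb Ee^{\zeta\cdot g}}{\mathbb P(|g|^2\ge N)}=\exp\Big(\frac{|\zeta|^2}{2c}+\frac N2(c-1-\log c)+o(N)\Big),$$

uniformly in $\zeta\in\mathbb R^N$. Take $c=b+\kappa+\gamma$, and let $\zeta$ be the sum of $z_\alpha$ and the two Gaussian observations. Multiplying by $e^{-N(\kappa+\gamma)/2}$ gives (11).

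### C.3 The long-range model

Here $\xi''(q)=\Delta_1^{-H}(1-q)^{H-2}>0$ on $[-1,1)$. Following the solution recalled in [1], set $q_0=1/(2-H)$ and $q_1=1-\Delta_1$, so that $q_0<q_1$ in the phase considered. Let $u=0$ below $q_0$, $u=1$ from $q_1$ on, and

$$u(q)=\frac{2-H}2\Big(\frac{\Delta_1}{1-q}\Big)^{H/2}\qquad\text{on }[q_0,q_1).$$

Then $\chi^{-2}=\xi''$ on $[q_0,q_1]$, and $\Lambda(q_0)=\xi'(q_0)-q_0\xi''(q_0)=0$. So $\Lambda=0$ on $[q_0,q_1]$.

Below $q_0$ we have $\Lambda'=\xi''(q)-\xi''(q_0)<0$, so $\Lambda>0$ there. Above $q_1$ we have $\Lambda'=\xi''(q)-(1-q)^{-2}<0$, so $\Lambda<0$ there. The maximisers of $\int_0^q\Lambda$ are thus exactly $[q_0,q_1]$, and the hypothesis of C.1 holds. ∎
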